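\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[only,llbracket,rrbracket]{stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eee}{{\rm e}}
\newcommand{\zd}[1]{\llbracket #1\rrbracket_n}
\DeclareMathOperator{\sn}{sn}
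\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Finite free convolutions of arbitrarily many polynomials]{Zero distribution of finite free convolutions of arbitrarily many polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P_1,\dots,P_m$ be polynomials of degree $n$ whose zeros are all nonnegative, or all on the unit circle. We prove that the zero distribution of the finite free product $P_1\boxtimes_n\dots\boxtimes_nP_m$ and the free multiplicative convolution of the zero distributions of the factors differ by at most $C/n$ on every interval, respectively arc. The constant $C$ is absolute. In particular, it does not depend on the number $m$ of factors. The same bound holds for the additive convolution of real-rooted polynomials, and the order $1/n$ is optimal. It follows that free limit theorems for triangular arrays carry over to finite free convolutions when $n\to\infty$, whatever the relative growth of $m$ and $n$. For the parameters that preserve positive or unitary zeros, the multiplicative heat flow and the iterates of $x\partial_x+b$ follow their free counterparts up to a bounded number of zeros, at all times and in all degrees.
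\end{abstract}

\maketitle

\section{Finite free convolutions and their free limits}

\subsection{Introduction}
A finite free convolution has two natural large parameters: the degree $n$ and the number $m$ of factors. If $m$ is fixed and $n\to\infty$, its zero distribution approaches a free convolution. If $n$ is fixed and $m\to\infty$, the finite free central limit theorem produces the Hermite polynomials or their multiplicative analogues~\cite{marcus,mirabelli}. Laguerre polynomials arise in a similar way from many rank-one factors. Kabluchko~\cite{kabluchko} gave a common proof, on the half-line and on the circle, that the zeros of the multiplicative Hermite and Laguerre polynomials converge to the free multiplicative normal and Poisson laws. For these families, a large number of factors therefore does not destroy the agreement with free probability.

In the present paper, we show that it never does. In any interval, the number of zeros of a finite free convolution differs from the free prediction by a bounded amount, and the bound depends on nothing. The main point is the independence of $m$. The Laguerre polynomials of~\cite{kabluchko} are convolutions of order $n$ many factors, and the heat flow is a limit of infinitely many. An estimate that loses one zero per factor says nothing about either.

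\subsection{Definitions}
For a polynomial $P$ of degree $n$ with zeros $\lambda_1,\dots,\lambda_n$, put
\[
\zd P=\frac1n\sum_{i=1}^n\delta_{\lambda_i},\qquad \gamma_j(P)=\binom nj^{-1}e_j(\lambda_1,\dots,\lambda_n),
\]
where $e_j$ is the $j$-th elementary symmetric polynomial. Constant factors play no role, so we take all polynomials monic. If $Q$ has zeros $\lambda_1',\dots,\lambda_n'$ and $\sigma$ is a uniform random permutation, the finite free convolutions~\cite{mss} are
\begin{equation}\label{eq:def}
(P\boxtimes_nQ)(x)=\E\prod_{i=1}^n\bigl(x-\lambda_i\lambda'_{\sigma(i)}\bigr),\qquad
(P\boxplus_nQ)(x)=\E\prod_{i=1}^n\bigl(x-\lambda_i-\lambda'_{\sigma(i)}\bigr).
\end{equation}
Both are associative and commutative, and $\gamma_j(P\boxtimes_nQ)=\gamma_j(P)\gamma_j(Q)$. By classical theorems of Szeg\H{o} and Walsh, $\boxtimes_n$ preserves positive zeros as well as unitary zeros, and $\boxplus_n$ preserves real zeros; see~\cite{mss,rahman}.

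For probability measures on the line or on the unit circle, we write
\[
\dist(\mu,\nu)=\sup_I|\mu(I)-\nu(I)|,
\]
where $I$ runs over all intervals, respectively arcs. This distance is lower semicontinuous under weak convergence. On the line, it dominates the Kolmogorov distance and is unchanged by strictly increasing changes of variable.

\subsection{Earlier results}
For fixed $m$, weak convergence of $\boxplus_n$ and $\boxtimes_n$ to the free convolutions $\boxplus$ and $\boxtimes$ was established in~\cite{marcus,ap,agp}, with extensions in~\cite{jkm,afpu}. Fujie~\cite{fujie} proved convergence in the Kolmogorov distance, without a rate. Arizmendi and Fujie~\cite{af} compared the finite and the free $R$-transform quantitatively on a real interval.

For the extreme zeros there are exact inequalities. They go back to Marcus, Spielman and Srivastava~\cite{mss} and were recently refined in~\cite{ksy} and, for any number of additive factors, in~\cite{yu}. For fixed $n$ and $m\to\infty$, there are a Berry--Esseen theorem~\cite{ap_be} and a multiplicative law of large numbers~\cite{fujie_ueda}. Campbell and Jalowy~\cite{cj} identified the free limits for broad classes of P\'olya--Schur operators, which include the two families of~\cite{kabluchko}. We know of no earlier estimate for all zeros that is uniform in $m$ and $n$.

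\section{Main results}

\subsection{Comparison with the free convolution}

\begin{theorem}[Uniform comparison]\label{theo:main}
There is an absolute constant $C$ such that the following holds for all $m,n\in\N$ and all polynomials $P_1,\dots,P_m$ of degree $n$.
\begin{itemize}
\item[(a)] The positive case: If all zeros of $P_1,\dots,P_m$ are in $[0,\infty)$, then
\begin{equation}\label{eq:main}
\dist\bigl(\zd{P_1\boxtimes_n\dots\boxtimes_nP_m},\ \zd{P_1}\boxtimes\dots\boxtimes\zd{P_m}\bigr)\le\frac Cn.
\end{equation}
\item[(b)] The unitary case: If all zeros are on the unit circle, then~\eqref{eq:main} holds as well.
\item[(c)] The additive case: If all zeros are real, then~\eqref{eq:main} holds with $\boxplus_n,\boxplus$ in place of $\boxtimes_n,\boxtimes$.
\end{itemize}
\end{theorem}

\begin{remark}
On the line, the theorem places the $j$-th zero between the quantiles of order $(j-C-1)/n$ and $(j+C)/n$ of the free convolution. No regularity of that measure is needed. The order $1/n$ cannot be improved, because the distance is at least $1/n$ whenever the free convolution has no atoms. We do not determine the best value of $C$.
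\end{remark}

\subsection{Limit theorems for triangular arrays}
The next statement is immediate from Theorem~\ref{theo:main}.

\begin{corollary}[Transfer of limit theorems]\label{cor:arrays}
For each $k\in\N$, let $P_{k,1},\dots,P_{k,m_k}$ have degree $n_k$, where $n_k\to\infty$ and $m_k$ is arbitrary. Suppose that all these polynomials fall under one of the cases of Theorem~\ref{theo:main}. Then the zero distribution of the finite free convolution of the $k$-th row converges weakly to a probability measure $\mu$ if and only if the free convolution of the zero distributions in that row does. On the line, this remains true after any strictly increasing changes of variable depending on $k$.
\end{corollary}

For example, let $P_k$ be real-rooted of degree $n_k$, and let $m_k,n_k\to\infty$. Combining the corollary with the Bercovici--Pata theorem~\cite{bp}, we see that the zero distributions of the $m_k$-fold finite free additive powers of $P_k$ converge if and only if the $m_k$-fold \emph{classical} convolution powers of $\llbracket P_k\rrbracket_{n_k}$ converge. The two limits correspond under the Bercovici--Pata bijection. Rates can be transferred as well.

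\begin{corollary}[Berry--Esseen bound in two parameters]
Let $P$ be real-rooted of degree $n$, and let $\zd P$ have mean $0$, variance $1$ and fourth moment $M_4$. Let $\mu_{m,n}$ be the distribution of the zeros of the $m$-fold convolution $P\boxplus_n\dots\boxplus_nP$, divided by $\sqrt m$. If $\mathsf{sc}$ is the standard semicircle law, then, with an absolute constant $C$,
\[
\dist(\mu_{m,n},\mathsf{sc})\le C\Bigl(\sqrt{M_4/m}+1/n\Bigr).
\]
\end{corollary}

\begin{proof}
For the free convolution, the bound $C\sqrt{M_4/m}$ is due to Chistyakov and G\"otze~\cite{cg}. Add Theorem~\ref{theo:main}(c).
\end{proof}

\subsection{Multiplicative Hermite and Laguerre flows}
As in~\cite{kabluchko}, let $\mu^{(s)}$, $s\in\R$, be the free multiplicative normal law, with $S$-transform $\eee^{-s(z+1/2)}$.

\begin{corollary}[Uniformity in time]\label{cor:flows}
Let $P$ have degree $n\ge2$. In the positive case, assume that its zeros are nonnegative, that $s\ge0$, and that $b_1,\dots,b_c\in\R\setminus[-n,0)$. In the unitary case, assume that its zeros are unitary, that $s\le0$, and that $\Re b_1=\dots=\Re b_c=-n/2$. Then, with the constant of Theorem~\ref{theo:main},
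\begin{align}
\dist\Bigl(\zd{\eee^{-\frac{s}{2(n-1)}((x\partial_x)^2-nx\partial_x)}P},\ \zd P\boxtimes\mu^{(s)}\Bigr)&\le\frac Cn,\label{eq:heat}\\
\dist\Bigl(\zd{(x\partial_x+b_1)\cdots(x\partial_x+b_c)P},\ \zd P\boxtimes\nu_1\boxtimes\dots\boxtimes\nu_c\Bigr)&\le\frac Cn,\label{eq:laguerre}
\end{align}
where $\nu_l=(1-\frac1n)\delta_1+\frac1n\delta_{b_l/(b_l+n)}$.
\end{corollary}

\begin{proof}
Up to a constant factor, $x\partial_x+b$ acts as the convolution with $(x-1)^{n-1}(x-\frac b{b+n})$. This gives~\eqref{eq:laguerre}.

For~\eqref{eq:heat}, fix real $a_1,\dots,a_n$ with $\sum a_i=0$ and $\sum a_i^2=n$. Let $Q_m$ have the zeros $\exp(a_i\sqrt{s/m})$. They are positive for $s\ge0$ and unitary for $s\le0$. The sum of $j$ of the $a_i$, sampled without replacement, has variance $j(n-j)/(n-1)$. Hence, as $m\to\infty$,
\[
\gamma_j(Q_m)^m\to\exp\Bigl(\frac{s\,j(n-j)}{2(n-1)}\Bigr).
\]
So the convolution with $m$ copies of $Q_m$ tends to the operator in~\eqref{eq:heat}. The $S$-transform of $\zd{Q_m}$ is $1-\frac sm(z+\frac12)+O(m^{-3/2})$, coefficientwise. Thus $\zd P\boxtimes\zd{Q_m}^{\boxtimes m}\to\zd P\boxtimes\mu^{(s)}$ in moments, and hence weakly. Apply Theorem~\ref{theo:main} and let $m\to\infty$.
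\end{proof}

\begin{remark}
The choice $P=(x-1)^n$ gives the multiplicative Hermite and Laguerre polynomials. If $b_l/n\to\beta\ne-1$, the $S$-transform of $\nu_l$ is $1+\frac{1+o(1)}{n(\beta+1+z)}$. For equal $b_l$ and $c/n\to\gamma$, we thus recover the free Poisson limits of~\cite{kabluchko}. In Corollary~\ref{cor:flows}, however, $s$ and $c$ may grow with $n$ at any speed.
\end{remark}

\section{Convolution of two polynomials}\label{sec:two}
This section provides two estimates for a single convolution. The first bounds the error by a constant. The second shows that the error is much smaller when the factors are nearly trivial at the relevant saddle point. From now on, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\D$ for the open unit disc and $\HH$ for the open upper half-plane.

\subsection{A saddle point value}
Let $\K$ be either $\D$ or the open right half-plane. For $a,b\in\K$, the number $1+ab$ is not in $(-\infty,0]$, and we use its principal logarithm. Let $\cV_n$ be the class of holomorphic functions $V$ on $\K$ such that
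\[
V'(v)=\frac{n\,h_V(v)}{1+v\,h_V(v)}
\]
for a holomorphic map $h_V$ from $\K$ into a compact subset of $\K$. For fixed $v$, the map $h\mapsto h/(1+vh)$ sends closed discs in $\K$ to closed discs. Hence $\cV_n$ is convex, and it contains $n\int\log(1+av)\,\mu(\dd a)$ for every probability measure $\mu$ with compact support in $\K$. For $a\in\K^n$, put $V_a(v)=\sum_i\log(1+a_iv)$.

\begin{lemma}\label{lem:saddle}
For $V,W\in\cV_n$, the function
\[
\Theta(\omega,\omega')=V(\omega)+W(\omega')-n\log(1+\omega\omega')
\]
has exactly one critical point in $\K^2$. Denote the critical value by $[V,W]_n$. For all $V,W_0,W_1\in\cV_n$,
\begin{equation}\label{eq:lip}
\bigl|\Im\bigl([V,W_1]_n-[V,W_0]_n\bigr)\bigr|\le\sup_\K|\Im(W_1-W_0)|.
\end{equation}
\end{lemma}

\begin{proof}
The critical point equations are $\omega'=h_V(\omega)$ and $\omega=h_W(\omega')$. The map $h_W\circ h_V$ sends $\K$ into a compact subset. By the Schwarz--Pick lemma, it has a unique fixed point, and its derivative there has modulus less than $1$. So the critical point depends analytically on parameters. For $W_t=(1-t)W_0+tW_1$, the $t$-derivative of $[V,W_t]_n$ is the value of $W_1-W_0$ at the corresponding point $\omega'$. Integrate over $t\in[0,1]$.
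\end{proof}

For $a,b\in\K^n$, define
\[
Z(a,b)=\E\prod_{i=1}^n(1+a_ib_{\sigma(i)})=\sum_{k=0}^n\frac{e_k(a)e_k(b)}{\binom nk}.
\]
The Grace--Walsh--Szeg\H{o} theorem~\cite{rahman} states that every value of a symmetric multi-affine polynomial on a power of a disc or half-plane is attained on the diagonal. Hence $Z\ne0$ on $\K^{2n}$, and we may define the holomorphic function
\[
L(a,b)=L_n(a,b)=\log Z(a,b)-[V_a,V_b]_n.
\]
If all $a_i$ are equal, then $\omega'=a_1$ and $[V_a,V_b]_n=V_b(a_1)$. We choose the branch for which $L=0$ in this case. Then $L$ also vanishes when all $b_j$ are equal.

\begin{proposition}[Bounded phase]\label{prop:bounded}
For all $n\in\N$ and $a,b\in\K^n$, we have $|\Im L(a,b)|\le6\pi$.
\end{proposition}

Let $(\omega,\omega')$ be the critical point for $(V_a,V_b)$, and put
\begin{equation}\label{eq:xi}
\xi_i=\frac{a_i-\omega'}{1+a_i\omega},\qquad \xi_j'=\frac{b_j-\omega}{1+b_j\omega'},\qquad
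\kappa=\frac1{n^2}\sum_i|\xi_i|^2\sum_j|\xi_j'|^2.
\end{equation}

\begin{proposition}[Nearly trivial factors]\label{prop:small}
If $\kappa\le1/36$, then $|L(a,b)|\le C\kappa$.
\end{proposition}

\begin{proof}
The estimate follows the approximation of permanents by Roos~\cite{roos}. The critical point equations say that $\sum\xi_i=\sum\xi'_j=0$. From
\[
1+\xi_i\xi_j'=\frac{(1+a_ib_j)(1+\omega\omega')}{(1+a_i\omega)(1+b_j\omega')}
\]
we obtain
\[
\eee^L=1+\sum_{k=2}^n\frac{e_k(\xi)e_k(\xi')}{\binom nk}.
\]
Let $s^2=\frac1n\sum|\xi_i|^2$. The AM--GM inequality gives $\prod_i|1+\xi_iv|^2\le\eee^{ns^2|v|^2}$. By Cauchy's estimate, $|e_k(\xi)|\le(\eee ns^2/k)^{k/2}$, and similarly for $\xi'$. Since $\binom nk\ge(n/k)^k$,
\[
|\eee^L-1|\le\sum_{k\ge2}(\eee\sqrt\kappa)^k\le\min(C\kappa,1/2).
\]
It remains to check the branch. The M\"obius map $a_i\mapsto\xi_i$ sends a closed disc in $\K$ containing all $a_i$ to a disc containing all $\xi_i$, and hence $0$. So for $t\in[0,1]$, the vector $t\xi$ comes from some $a(t)\in\K^n$, with the same critical point. The last estimate holds along this path, and $L=0$ at $t=0$.
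\end{proof}

\subsection{The phase of a single coefficient}
Proposition~\ref{prop:bounded} will be reduced to the following one-dimensional statement. Let $1\le k\le n/2$ and $k'=n-k$. For $\lambda\in\HH^n$ and $w\in\HH$, put
\[
\Phi(w)=\sum_{j=1}^n\log(w+\lambda_j)-k'\log w,\qquad f(w)=\eee^{\Phi(w)}.
\]
The constant term of the Laurent polynomial $f$ is $e_k(\lambda)$.

The equation $\Phi'(w)=0$ reads $w=\frac{k'}kh(w)$, where $\frac1{w+h(w)}=\frac1n\sum_j\frac1{w+\lambda_j}$. The map $h$ takes values in any closed disc in $\HH$ that contains all $\lambda_j$. So $\Phi$ has a unique critical point $w_0\in\HH$, and it is holomorphic in $\lambda$. Also, $e_k\ne0$ on $\HH^n$ by the Grace--Walsh--Szeg\H{o} theorem. Define
\[
\Gamma(\lambda)=\arg e_k(\lambda)-\Im\Phi(w_0),
\]
with the continuous branch that vanishes on the diagonal.

\begin{lemma}\label{lem:coef}
We have $|\Gamma|\le\pi$ on $\HH^n$.
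\end{lemma}

\begin{proof}
For $n=2$, both $e_1(\lambda)$ and $f(w_0)=(\sqrt{\lambda_1}+\sqrt{\lambda_2})^2$ lie in $\HH$, and the claim follows. Let $n\ge3$, so that $k'\ge2$.

\smallskip\noindent\textit{Step 1: The point $w_0$ maximizes $|f|$ on its circle.}
Put $p_j=w_0/(w_0+\lambda_j)$, so that $\sum p_j=k'$. The number
\[
T=\sum_jp_j\overline{(1-p_j)}=k'-\sum_j|p_j|^2=w_0\sum_j\frac{\bar\lambda_j}{|w_0+\lambda_j|^2}
\]
is real by the second expression. By the third, it has an argument in $(-\pi,\pi)$. Thus $T>0$. The AM--GM inequality gives
\[
\frac{|f(w_0\eee^{\ii\vartheta})|^2}{|f(w_0)|^2}=\prod_j|1-p_j+p_j\eee^{\ii\vartheta}|^2\le\Bigl(1-\frac{2T}n(1-\cos\vartheta)\Bigr)^n\le1.
\]

\smallskip\noindent\textit{Step 2: Passage to the boundary.}
Along a segment in $\HH^n$, $e_k$ is a zero-free polynomial of degree at most $k$, so its argument varies by at most $k\pi$. Hence $\Gamma$ is bounded and pluriharmonic. By the Poisson formula in each variable and by continuity, it suffices to treat $\lambda_j=\lambda_j^0+x$, with distinct real $\lambda_j^0$ and $x\in\HH$.

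Put $p(w)=\prod_j(w+\lambda_j^0)$. Then $w_0=w_0(x)$ is a root of the polynomial
\[
w\,p'(w+x)-k'p(w+x),
\]
whose leading coefficient is $k$. Therefore $w_0$ extends continuously to $\overline\HH$.

We claim that $w_0(x)\ne0$ for real $x$. Otherwise $p(x)=0$, say $x=-\lambda_1^0$. Evaluate the identity $\sum p_j=k'$ at $x+\ii\varepsilon$ and let $\varepsilon\downarrow0$. All terms but the first tend to $0$, so $\ii\varepsilon/w_0(x+\ii\varepsilon)\to1/k'-1<0$. This is impossible, as $\Re(\ii/w_0)>0$. Since $p$ has simple zeros, it follows that $p(w_0+x)\ne0$ as well.

Consequently, $E(x)=\Phi(w_0(x))$ is continuous on $\overline\HH$. Since $E'=k'/w_0$, the function $\Im E$ is non-increasing on $\R$. After the substitution $w=xv$, the polynomial above, divided by $x^n$, tends to $(v+1)^{n-1}(kv-k')$ as $|x|\to\infty$. The root $-1$ is excluded on the imaginary axis, and then everywhere by continuity. So $w_0/x\to k'/k$ and
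\begin{equation}\label{eq:Einfty}
\Im E(x)-k\arg x\to0\qquad(|x|\to\infty,\ x\in\overline\HH).
\end{equation}

\smallskip\noindent\textit{Step 3: A convexity inequality.}
Let $x$, and hence $\lambda$, be real. Suppose that the points $w_\pm=r\eee^{\pm t+\ii\vartheta_0}$, with $t\ne0$ and $0<\vartheta_0<\pi$, satisfy $\Im\Phi(w_+)=\Im\Phi(w_-)$. We claim that
\begin{equation}\label{eq:jensen}
|f(w_+)f(w_-)|\ge\max_{|w|=r}|f(w)|^2.
\end{equation}
For $0<\vartheta<\pi$, we have
\[
\frac{(w_++\lambda_j)(\bar w_-+\lambda_j)}{|r\eee^{\ii\vartheta}+\lambda_j|^2}
=1+\bigl(2\cosh(t+\ii\vartheta_0)-2\cos\vartheta\bigr)\frac{r\lambda_j}{|r\eee^{\ii\vartheta}+\lambda_j|^2}.
\]
These $n$ numbers lie on a non-horizontal line through $1$. By assumption, their principal arguments sum to $0$. On such a line, the logarithm of the modulus is a convex function of the argument: it has the form $\mathrm{const}-\log|\sin(\psi-\psi_0)|$. By Jensen's inequality, the product of the moduli is at least $1$. This proves~\eqref{eq:jensen}.

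\smallskip\noindent\textit{Step 4: The sign of the coefficient.}
Let $x$ be real and $\Im E(x)\in\pi\Z$. We claim that $e_k(\lambda)/f(w_0)>0$.

The rational function $F=f/f(w_0)$ is real. It has real zeros, and poles at $0$ and $\infty$. Let $M(r)=\max_{|w|=r}|F|$. By Step 1 and continuity, $M(|w_0|)=1$. The function $\log M$ is convex in $\log r$. It dominates $\log|F(r\eee^{\ii\arg w_0})|$, which vanishes together with its derivative at $r=|w_0|$. Hence $M\ge1$ everywhere.

For fixed $r$, $\log|F(r\eee^{\ii\vartheta})|$ is a strictly concave function of $\cos\vartheta$. It has a unique maximizer $\vartheta^*(r)\in[0,\pi]$, which is continuous in $r$. So $\{|F|<1\}$ is the disjoint union of the open sets
\[
G_\pm=\bigl\{w:|F(w)|<1,\ \pm\bigl(|\arg w|-\vartheta^*(|w|)\bigr)>0\bigr\}.
\]
If $\arg w_0<\pi$, the circle through $w_0$ enters $G_+$ at $w_0$. Thus one of the sectors of $\{|F|<1\}$ at $w_0$ lies in $G_+$. This sector contains an arc from $w_0$ on which $F$ is real. Continue this arc as a lift of the segment $[0,1]$ under $F$, and reflect it in the real axis where necessary. We obtain a piecewise analytic path $w_+(\tau)\in\overline\HH$, $0\le\tau\le1$, with
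\[
F(w_+(\tau))=\tau,\qquad w_+(1)=w_0,\qquad w_+(\tau)\in G_+\quad(\tau<1).
\]
Its endpoint $w_+(0)$ is a real point of $G_+$, hence negative. If $\arg w_0=\pi$, put $w_+\equiv w_0$. Define $w_-$ in the same way from $G_-$. It ends on the positive axis, and $w_-\equiv w_0$ if $\arg w_0=0$.

The two paths and their conjugates form a closed curve winding once around $0$. Integration by parts gives
\[
\frac{e_k(\lambda)}{f(w_0)}=\frac1{2\pi\ii}\oint F\,\frac{\dd w}w=\frac1\pi\int_0^1\bigl(\arg w_+(\tau)-\arg w_-(\tau)\bigr)\dd\tau.
\]
The integrand equals $\pi$ at $\tau=0$. Suppose that it vanishes at some $\tau\in(0,1)$. Since $\arg w_+(\tau)>0$ and $\arg w_-(\tau)<\pi$, neither path is constant, and the common argument lies in $(0,\pi)$. The two points are distinct because $G_+\cap G_-=\varnothing$. Moreover, $\Im\Phi$ is constant along both paths. Now~\eqref{eq:jensen} gives $\tau^2\ge M(r)^2\ge1$, a contradiction. So the integrand is positive on $[0,1)$, and the claim follows.

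\smallskip\noindent\textit{Step 5: Counting.}
By~\eqref{eq:Einfty}, there are points $+\infty=x_0>x_1>\dots>x_k=-\infty$ with $\Im E(x_j)=j\pi$. The polynomial $x\mapsto e_k(\lambda)$ has degree $k$ and a positive leading coefficient. By Step 4, its sign at $x_j$ is $(-1)^j$. So it has exactly one zero in each interval $(x_j,x_{j-1})$.

As $x\to\ii\infty$, scale invariance gives $\Gamma\to0$. By~\eqref{eq:Einfty}, our branch of $\arg e_k$ is therefore the sum of the principal arguments of the $k$ monic linear factors. On $(x_j,x_{j-1})$, its boundary values and $\Im E$ both lie in $[(j-1)\pi,j\pi]$. The maximum principle completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounded}}
Under the substitution $a=(1-A)/(1+A)$, $b=(1-B)/(1+B)$, we have
\[
1+ab=\frac{2(1+AB)}{(1+A)(1+B)}.
\]
Apply it also to $\omega$ and $\omega'$. Then $Z$ and $\eee^\Theta$ are multiplied by the same factor, which does not involve $\omega,\omega'$. So $L$ is unchanged, and we may assume that $\K=\D$.

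\smallskip\noindent\textit{Step 1: Two distinct values.}
Let $a$ consist of $k\le n/2$ copies of $a_1$ and $n-k$ copies of $a_2\ne a_1$. Put $M(v)=\epsilon(1+a_1v)/(1+a_2v)$, with a unimodular $\epsilon$ chosen so that $M(\D)\subset\HH$. This is possible because the image of $\overline\D$ is a disc avoiding $0$. With $\lambda_j=M(b_j)$, $v=M(\omega)$ and $w=-\epsilon(\omega'-a_1)/(\omega'-a_2)$, a direct calculation gives
\[
Z=\epsilon^{-k}\prod_j(1+a_2b_j)\cdot\frac{e_k(\lambda)}{\binom nk},\qquad
\eee^\Theta=\epsilon^{-k}\prod_j(1+a_2b_j)\cdot\frac{v^k\prod_j(w+\lambda_j)}{(w+v)^n}.
\]
At the critical point, $kw=(n-k)v$. So $w\in\HH$, and $w$ is the critical point $w_0$ of $\Phi$. Hence $\eee^L$ is a positive multiple of $e_k(\lambda)/f(w_0)$. Both $\Im L$ and $\Gamma(\lambda)$ vanish when all $b_j$ are equal, so they coincide. By Lemma~\ref{lem:coef}, $|\Im L|\le\pi$.

\smallskip\noindent\textit{Step 2: If $a$ has $d$ distinct values, then $|\Im L|\le(d-1)\pi$.}
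We remove one value at a time, in the spirit of Gurvits' proof of the van der Waerden inequality~\cite{gurvits}. Write $a=(a_1,\dots,a_1,a')$, with $k$ copies of $a_1$ and with $a'\in\D^{n-k}$ having $d-1$ values. Let $a(v)$ be obtained from $a$ by replacing every entry of $a'$ with $v$.

The polynomial $Q(v)=Z(a(v),b)$ has no zeros in $|v|<1/\max_j|b_j|$. So $Q(v)=Q(0)\prod_j(1+b_j'v)$ with $b'\in\D^{n-k}$. A symmetric multi-affine polynomial is determined by its diagonal, and therefore $Z(a,b)=Q(0)Z(a',b')$. Put
\[
W_0(v)=[V_{a(v)},V_b]_n,\qquad W_1(v)=W_0(v)+L_n(a(v),b).
\]
Then $W_1$ is a logarithm of $Q$, so $W_1\in\cV_{n-k}$. By Step 1, $|\Im(W_1-W_0)|\le\pi$. If $\omega(v)$ is the first coordinate of the critical point defining $W_0(v)$, then
\[
W_0'(v)=\frac{(n-k)\,\omega(v)}{1+v\,\omega(v)}.
\]
Since $\omega(v)$ lies in the range of $h_{V_b}$, we have $W_0\in\cV_{n-k}$.

Let $(\omega,\omega')$ be critical for $(V_a,V_b)$, and let $v=h_{V_{a'}}(\omega)$. The functions $V_{a(v)}$ and $V_a$ have the same derivative at $\omega$. Hence $(\omega,\omega')$ is also critical for $(V_{a(v)},V_b)$, and $(\omega,v)$ is critical for $(V_{a'},W_0)$. Comparing the critical values gives $[V_a,V_b]_n=[V_{a'},W_0]_{n-k}$. Thus
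\[
L_n(a,b)=L_{n-k}(a',b')+[V_{a'},W_1]_{n-k}-[V_{a'},W_0]_{n-k}.
\]
The branches agree, since the identity holds when all entries of $a'$ are equal. Now use~\eqref{eq:lip} and induction.

\smallskip\noindent\textit{Step 3: Reduction to seven values.}
This is a variant of the degree principle for symmetric polynomials~\cite{riener}. Fix $b$ and $r\in(0,1)$. The maximum of $|\Im L(\cdot,b)|$ over $|a_i|\le r$ is attained on the torus $|a_i|=r$. Among the maximizers on the torus, choose one for which the coefficient vector of $p(v)=\prod_i(1+a_iv)$ has the largest Euclidean norm. Let $d$ be the number of distinct $a_i$. Write $p=p_0q$, where $q$ has degree $d$ and simple zeros.

The polynomials of degree at most $d$ with the same reflection symmetry in the circle $|v|=1/r$ as $q$ form a real vector space of dimension $d+1$. Those close to $q$ have all their zeros on this circle. Note that $Z$ is linear in $p$. If $d\ge8$, the space contains some $q_1\ne0$ such that $p_1=p_0q_1$ satisfies the eight real linear conditions
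\[
p_1(0)=p_1(\omega)=p_1'(\omega)=0,\qquad Z(p_1,b)=0.
\]
For small real $t$, the polynomial $p+tp_1$ comes from a point of the torus with the same critical point and the same value of $L$. This contradicts the strict convexity of the squared norm. Hence $d\le7$, and Step 2 completes the proof.\qed

\section{Proof of Theorem~\ref{theo:main}}

\subsection{Setup}
Call a probability measure \emph{admissible} if it has compact support in $(0,\infty)$ (the positive case), or if it lives on the unit circle and has nonzero mean (the unitary case). Call a polynomial of degree $n$ admissible if its zero distribution is. Both properties are preserved by convolution. By perturbing the zeros, we see that it suffices to prove (a) and (b) for admissible polynomials.

Part (c) follows from (a). Replace every zero $\lambda$ by $1+\varepsilon\lambda$, rescale by $x\mapsto(x-1)/\varepsilon$, and let $\varepsilon\downarrow0$. The finite convolution tends to the additive one by~\eqref{eq:def}. The same is true for the free convolution, because a symmetrized product of the operators $1+\varepsilon X_l$ equals $1+\varepsilon\sum X_l+O(\varepsilon^2)$ in norm.

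We treat the two remaining cases together, using the following dictionary.
\[
\begin{array}{l|c|c|c|c}
&\cS&\eta(w)&\sn&\varrho(z)\\\hline
\text{positive}&\{0<\Im w<\pi\}&\pi-\Im w&\sin&\Im z\\
\text{unitary}&\{\Re w<0\}&-\Re w&\sinh&n/2-\Re z
\end{array}
\]
Put $g(w)=\log(1+\eee^w)$. The poles of $g'$ are the odd multiples of $\pi\ii$. If $D(w)$ is the distance from $w$ to the nearest pole, then
\begin{equation}\label{eq:g}
g''(w)=\frac1{4\cosh^2(w/2)},\qquad\Bigl|\frac{g'''(w)}{g''(w)}\Bigr|\le\frac C{\min(D(w),1)}.
\end{equation}
For admissible $\mu$ and $w\in\cS$, define
\[
U_\mu(w)=n\int g(w+\log\lambda)\,\mu(\dd\lambda),\qquad\chi_\mu(\eee^w)=\frac{U_\mu'(w)}{n-U_\mu'(w)}.
\]
In the positive case, $U_\mu$ is holomorphic in $|\Im w|<\pi$ and real on $\R$. In subscripts we write $P$ for $\zd P$. A direct calculation gives
\begin{equation}\label{eq:rho}
\varrho(U_\mu'(w))=n\sn\eta(w)\int|g''(w+\log\lambda)|\,\mu(\dd\lambda)>0.
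\end{equation}

For $w_*$ on the line $\eta=0$, let $N_\mu(w_*)$ be the limit of $\Im U_\mu$ along the normal. It encodes the distribution function. In the positive case, $N_\mu(x+\pi\ii)=\pi n\,\mu((\eee^{-x},\infty))$ if $\eee^{-x}$ is not an atom. In the unitary case, the increments of $N_\mu-N_\nu$ equal, up to sign, $\pi n$ times the values of $\mu-\nu$ on arcs. Put
\[
\delta(\mu,\nu)=\sup_\cS|\Im(U_\mu-U_\nu)|=\operatorname{ess\,sup}|N_\mu-N_\nu|\le\pi n.
\]
Then $\dist(\mu,\nu)\le2\delta(\mu,\nu)/(\pi n)$.

Fix $m$ and $n$. Let $\Delta$ be the supremum of $\delta$ between the two measures in~\eqref{eq:main}, over all families of at most $m$ admissible polynomials. Put
\[
A=1+\Delta^{2/3}.
\]
Our aim is to prove that $\Delta\le CA$. Since $\Delta$ is finite, this bounds $\Delta$ by an absolute constant.

\subsection{Plan of the proof}
The argument has the following steps.
\begin{itemize}
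\item[(1)] Proposition~\ref{prop:bounded} handles a bounded number of factors.
\item[(2)] At a given place in the spectrum, subordination assigns a size $\alpha_l\ge0$ to each factor. The sizes add up, so the factors split into boundedly many blocks, each of which is a single factor or has small total size.
\item[(3)] Inside a small block, we merge the factors one at a time. The error of each merger is proportional to the size of the new factor.
\item[(4)] This merging fails for very long positive products. There we use an exact inequality on the real axis and the three lines theorem, which produces the exponent $2/3$.
\item[(5)] We pass from the saddle point to the distribution function.
\end{itemize}

\subsection{Subordination}

\begin{definition}
Let $\zeta\in\cS$. A point $w\in\cS$ is a \emph{$\zeta$-point} of $\mu$ if $U_\mu'(w)=ng'(\zeta)$, that is, if $\chi_\mu(\eee^w)=\eee^\zeta$. Its \emph{size} is $\alpha=\eta(\zeta)-\eta(w)$. Its \emph{action} is
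\[
\Lambda_\mu(w)=U_\mu(w)-ng(\zeta)-ng'(\zeta)(w-\zeta).
\]
\end{definition}

By~\eqref{eq:rho}, every $w\in\cS$ with $\chi_\mu(\eee^w)\ne0$ is a $\zeta$-point for some $\zeta$.

\begin{lemma}\label{lem:var}
If $w$ is a $\zeta$-point of $\mu$ of size $\alpha$, then
\begin{equation}\label{eq:var}
\frac1{|g''(\zeta)|}\int|g'(w+\log\lambda)-g'(\zeta)|^2\,\mu(\dd\lambda)=\frac{\sn\alpha}{\sn\eta(w)}.
\end{equation}
In particular, $\alpha\ge0$ and
\begin{equation}\label{eq:chider}
\Bigl|\frac{\dd}{\dd w}\log\chi_\mu(\eee^w)-1\Bigr|\le\frac{\sn\alpha}{\sn\eta(w)}.
\end{equation}
\end{lemma}

\begin{proof}
Regard $p=g'(w+\log\lambda)$ as a random variable with mean $t=g'(\zeta)$, and let $s^2$ be the left-hand side of~\eqref{eq:var}. We have $p/(1-p)=\lambda\eee^w$, $t/(1-t)=\eee^\zeta$ and $g''(\zeta)=t(1-t)$.

In the positive case, $p\overline{(1-p)}$ is a positive multiple of $\eee^w$. Its mean is $|t(1-t)|(\eee^{\ii\Im\zeta}-s^2)$. Hence $\eee^{-\ii\Im w}(\eee^{\ii\Im\zeta}-s^2)$ is real, which is~\eqref{eq:var}. In the unitary case, average the identity $|p|^2=|\eee^w|^2|1-p|^2$. This gives $|\eee^\zeta|+s^2=|\eee^w|^2(|\eee^{-\zeta}|+s^2)$, which is again~\eqref{eq:var}. Finally, the derivative in~\eqref{eq:chider} equals
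\[
\frac{\E[p(1-p)]}{t(1-t)}=1-\frac{\E(p-t)^2}{t(1-t)}.\qedhere
\]
\end{proof}

We use the subordination theorem~\cite{biane,bb} in the following form; our $\chi_\mu(y)$ is minus the usual $\eta$-transform at $-y$. Let $\mu_1,\mu_2$ be admissible and $\mu=\mu_1\boxtimes\mu_2$. Then there are holomorphic self-maps $\omega_1,\omega_2$ of $\HH$, respectively of $\D$, which are analytic at $0$, vanish there, and satisfy
\begin{equation}\label{eq:sub}
\chi_\mu(y)=\chi_{\mu_1}(\omega_1(y))=\chi_{\mu_2}(\omega_2(y))=\frac{\omega_1(y)\,\omega_2(y)}y.
\end{equation}

Put $y=\eee^w$ and $V_i(v)=n\int\log(1+\eee^{w/2}\lambda v)\,\mu_i(\dd\lambda)$. Let $\K$ be the right half-plane in the positive case and $\D$ in the unitary case. Since sizes are nonnegative, \eqref{eq:sub} gives $\arg\omega_i\le\arg y$, respectively $|\omega_i|\le|y|$. So $\eee^{-w/2}(\omega_1,\omega_2)$ lies in $\K^2$. By~\eqref{eq:sub}, it is the critical point for $(V_1,V_2)$. Moreover,
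\begin{equation}\label{eq:U}
U_\mu(w)=[V_1,V_2]_n.
\end{equation}
Indeed, both sides have the $w$-derivative $n\chi_\mu/(1+\chi_\mu)$ and vanish as $y\to0$.

If $P$ and $Q$ are admissible with zeros $\lambda$ and $\lambda'$, then~\eqref{eq:def} and~\eqref{eq:U} give
\begin{equation}\label{eq:UL}
U_{P\boxtimes_nQ}(w)-U_{\zd P\boxtimes\zd Q}(w)=L(\eee^{w/2}\lambda,\eee^{w/2}\lambda').
\end{equation}
To check the branch, take $w$ real in the positive case and let $y\to0$ in the unitary case.

\begin{lemma}[Few factors]\label{lem:few}
For admissible polynomials $R_1,\dots,R_K$,
\[
\delta\bigl(\zd{R_1\boxtimes_n\dots\boxtimes_nR_K},\ \zd{R_1}\boxtimes\dots\boxtimes\zd{R_K}\bigr)\le6\pi(K-1).
\]
\end{lemma}

\begin{proof}
For $K=2$, use~\eqref{eq:UL} and Proposition~\ref{prop:bounded}. By~\eqref{eq:lip} and~\eqref{eq:U}, we have $\delta(\rho\boxtimes\mu,\rho\boxtimes\nu)\le\delta(\mu,\nu)$ for admissible measures. The claim follows by induction.
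\end{proof}

\begin{lemma}[Additivity]\label{lem:add}
Let $\mu=\mu_1\boxtimes\dots\boxtimes\mu_k$ with admissible factors.
\begin{itemize}
\item[(a)] If $w$ is a $\zeta$-point of $\mu$, then there are $\zeta$-points $w_l$ of $\mu_l$ with $w-\zeta=\sum_l(w_l-\zeta)$.
\item[(b)] If $w_l$ are $\zeta$-points of $\mu_l$ and $w=\zeta+\sum_l(w_l-\zeta)$ satisfies $\eta(w)>0$, then $w$ is a $\zeta$-point of $\mu$. Its size and its action are the sums of those of the $w_l$.
\end{itemize}
\end{lemma}

\begin{proof}
By induction, it suffices to treat $k=2$. For (a), take logarithms in~\eqref{eq:sub}. In (b), the pair $\eee^{-w/2}(\eee^{w_1},\eee^{w_2})$ lies in $\K^2$ and is critical for $(V_1,V_2)$. By uniqueness, $\eee^{w_i}=\omega_i(\eee^w)$. Now use~\eqref{eq:sub} and~\eqref{eq:U}.
\end{proof}

\subsection{An inequality on the real axis}

\begin{lemma}\label{lem:real}
In the positive case, let $R=P_1\boxtimes_n\dots\boxtimes_nP_k$ and $\mu=\zd{P_1}\boxtimes\dots\boxtimes\zd{P_k}$ with admissible factors. Then $|U_R'-U_\mu'|\le2$ on $\R$, for every $k$.
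\end{lemma}

\begin{proof}
For an admissible $\nu$ and $1\le j\le n-1$, define $y_\nu(j)>0$ by $U_\nu'(\log y_\nu(j))=j$. Then $\frac{n-j}jy_\nu(j)$ is the value $S_\nu(-j/n)$ of the $S$-transform, which is multiplicative under $\boxtimes$~\cite{bv}. We claim that every admissible $P$ satisfies
\begin{equation}\label{eq:S}
\frac{\gamma_{j-1}(P)}{\gamma_j(P)}\le S_P(-j/n)\le\frac{\gamma_j(P)}{\gamma_{j+1}(P)}.
\end{equation}
The ratios here form the finite $S$-transform of~\cite{afpu}, and the inequality is of the kind found in~\cite{darroch,samuels}.

Put $y=y_P(j)$. Let $X$ be a sum of independent Bernoulli variables with parameters $p_i=\lambda_iy/(1+\lambda_iy)$. Then $\E X=j$, and $\PP(X=i)$ is proportional to $\binom ni\gamma_i(P)y^i$. The second inequality in~\eqref{eq:S} says that
\[
(j+1)\,\PP(X=j+1)-j\,\PP(X=j)\le0.
\]
By Hoeffding's theorem~\cite{hoeffding}, the maximum of the left-hand side over $p\in[0,1]^n$ with $\sum p_i=j$ is attained when the $p_i$ take at most one value other than $0$ and $1$. In that case, either $X=j$ almost surely, or $X$ is a shifted binomial variable whose binomial part has an integer mean $j'\le j$. The ratio $\PP(X=j+1)/\PP(X=j)$ is then $0$ or $j'/(j'+1)$, which proves the inequality. The first inequality in~\eqref{eq:S} follows by applying this to $n-X$.

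Multiply~\eqref{eq:S} over $P_1,\dots,P_k$. We find that $S_\mu(-j/n)$ obeys the same bounds in terms of $\gamma_j(R)$ as $S_R(-j/n)$ does. Consequently, $y_\mu(j)\le y_R(j+1)$ and $y_R(j)\le y_\mu(j+1)$ for $1\le j\le n-2$. The functions $U_R'$ and $U_\mu'$ are increasing, with values in $(0,n)$. So two consecutive integers can never lie strictly between their values at one point.
\end{proof}

\subsection{Blocks of small total size}
In this subsection, $\zeta\in\cS$ is fixed. We abbreviate
\[
\eta_0=\eta(\zeta),\qquad\ell=\min(\eta_0,1),\qquad\varrho=\varrho(ng'(\zeta))=n|g''(\zeta)|\sn\eta_0.
\]

\begin{lemma}[Stability of a critical point]\label{lem:rouche}
Let $U$ and $G$ be holomorphic near the disc $|w-w_0|\le r$, and put $z=U'(w_0)$. Suppose that $|U'(w)-z|\ge\beta|w-w_0|$ and $|G'(w)|\le\varepsilon<\beta r$ on this disc. Then there is a point $\tilde w$ with $|\tilde w-w_0|\le\varepsilon/\beta$ and $(U+G)'(\tilde w)=z$, such that
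\[
(U+G)(\tilde w)-z\tilde w-\bigl(U(w_0)-zw_0\bigr)
\]
is an average of values of $G$ on the disc.
\end{lemma}

\begin{proof}
For $t\in[0,1]$, Rouch\'e's theorem shows that $U'+tG'-z$ has exactly one zero $w_t$ in the disc. It is simple and satisfies $|w_t-w_0|\le\varepsilon/\beta$. The $t$-derivative of $(U+tG)(w_t)-zw_t$ is $G(w_t)$. Take $\tilde w=w_1$.
\end{proof}

\begin{lemma}[Merging two factors]\label{lem:merge}
Consider the unitary case, or the positive case with $\Im\zeta\ge\pi/8$. There are absolute constants $\tau_0\in(0,1/20]$ and $C_0$ with the following property. Suppose that $\varrho\ell\ge C_0$, and that admissible $P$ and $Q$ have $\zeta$-points $w_1,w_2$ of sizes $\alpha_1,\alpha_2\le\tau_0\eta_0$. Then $P\boxtimes_nQ$ has a $\zeta$-point $\tilde w$ such that
\[
|\tilde w-(w_1+w_2-\zeta)|\le\frac{C_0}\varrho\cdot\frac{\alpha_2}{\eta_0},\qquad
\bigl|\Lambda_{P\boxtimes_nQ}(\tilde w)-\Lambda_P(w_1)-\Lambda_Q(w_2)\bigr|\le C_0\frac{\alpha_2}{\eta_0}.
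\]
\end{lemma}

\begin{proof}
Put $\mu=\zd P\boxtimes\zd Q$ and $G=U_{P\boxtimes_nQ}-U_\mu$. By Lemma~\ref{lem:add}, $w_0=w_1+w_2-\zeta$ is a $\zeta$-point of $\mu$. Let $B$ be the disc $|w-w_0|\le2r$, where $r=c_0\ell$. The absolute constants $c_0$ and $\tau_0$ will be chosen small, and $C_0$ will be chosen last.

We may assume that $B\subset\cS$ and $\eta\ge0.9\eta_0$ on $B$. In the positive case, $\eta_0\le7\pi/8$, so we may also assume that $\eta+4\tau_0\eta_0\le0.9\pi$ on $B$. We shall use the elementary bound
\begin{equation}\label{eq:sn}
\frac{\sn a}{\sn b}\le\frac{Ca}{\eta_0}\qquad\text{for }0\le a\le0.9\eta_0\le b,
\end{equation}
where $b\le0.9\pi$ is required in the positive case.

\smallskip\noindent\textit{Step 1: The sizes on $B$.}
Let $\alpha_i(w)$ be the size of the $i$-th subordinated point belonging to $w$. Thus $\alpha_i(w)$ equals $\arg(\omega_i/\chi_\mu)$, respectively $-\log|\chi_\mu/\omega_i|$, evaluated at $\eee^w$. The function $\omega_i/\chi_\mu$ maps $\HH$ to $\overline\HH$ in the positive case. The function $\chi_\mu/\omega_i$ maps $\D$ to $\overline\D$ in the unitary case. In both cases, the Schwarz--Pick lemma gives
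\[
|\nabla\alpha_i(w)|\le\frac{\sn\alpha_i(w)}{\sn\eta(w)}.
\]
By~\eqref{eq:sn} and Gr\"onwall's inequality, $\alpha_i(w)\le2\alpha_i$ on $B$ if $c_0$ is small.

\smallskip\noindent\textit{Step 2: A bound for $G$.}
In the notation of~\eqref{eq:xi}, with $\chi=\omega\omega'$, we have
\[
\frac{a_i\omega}{1+a_i\omega}-\frac\chi{1+\chi}=\frac{\omega\xi_i}{1+\chi},
\]
and similarly for $\xi'$. So for the arguments of $L$ in~\eqref{eq:UL}, the number $\kappa$ is the product of the two quantities~\eqref{eq:var}:
\[
\kappa=\frac{\sn\alpha_1(w)}{\sn(\eta(w)+\alpha_2(w))}\cdot\frac{\sn\alpha_2(w)}{\sn(\eta(w)+\alpha_1(w))}.
\]
By~\eqref{eq:sn}, $\kappa\le C\tau_0^2\le1/36$ on $B$. Moreover,
\begin{equation}\label{eq:kappa}
\kappa\le C\,\frac{\alpha_2}{\eta_0}\cdot\frac\ell{\sn\eta_0}\le C\,\frac{\alpha_2}{\eta_0}.
\end{equation}
In the positive case, this follows from~\eqref{eq:sn} and $1\le\ell/\sin\eta_0\le C$. In the unitary case, it follows from
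\[
\kappa\le\frac{20\alpha_2}{\eta_0}\cdot\frac{\sinh^2(0.1\eta_0)}{\sinh^2(0.9\eta_0)},\qquad
\frac{\sinh^2(0.1\eta_0)\sinh\eta_0}{\sinh^2(0.9\eta_0)}\le C\ell.
\]
Proposition~\ref{prop:small} gives $|G|\le C\kappa$ on $B$. By Cauchy's estimate,
\[
|G'(w)|\le\frac{C\alpha_2}{c_0\,\eta_0\sn\eta_0}\qquad(|w-w_0|\le r).
\]

\smallskip\noindent\textit{Step 3: Non-degeneracy.}
Let $\zeta(w)=\log\chi_\mu(\eee^w)$, with $\zeta(w_0)=\zeta$. By~\eqref{eq:chider}, Step 1 and~\eqref{eq:sn}, we have $|\zeta'(w)-1|\le C\tau_0$ on $B$. Furthermore,
\[
U_\mu''(w)=ng''(\zeta(w))\,\zeta'(w),\qquad D(\zeta)\ge\ell.
\]
By~\eqref{eq:g}, the ratio $U_\mu''(w)/(ng''(\zeta))$ is within $1/2$ of $1$ on $B$ if $c_0$ and $\tau_0$ are small. Hence
\[
|U_\mu'(w)-U_\mu'(w_0)|\ge\frac\varrho{2\sn\eta_0}|w-w_0|.
\]
If $C_0$ is large, the assumption $\varrho\ell\ge C_0$ allows us to apply Lemma~\ref{lem:rouche} on the disc of radius $r$. Together with~\eqref{eq:kappa} and Lemma~\ref{lem:add}(b), it gives both assertions.
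\end{proof}

\begin{proposition}[Small blocks]\label{prop:block}
There are absolute constants $\tau>0$ and $C_1$ with the following property. Suppose that $\varrho\ell\ge C_1A$. Let $P_1,\dots,P_k$, $k\le m$, be admissible polynomials with $\zeta$-points $w_1,\dots,w_k$ of total size at most $\tau\eta_0$. Then $R=P_1\boxtimes_n\dots\boxtimes_nP_k$ has a $\zeta$-point $\tilde w$ such that
\[
\Bigl|\tilde w-\zeta-\sum_l(w_l-\zeta)\Bigr|\le\frac{C_1A}\varrho,\qquad
\Bigl|\Im\Bigl(\Lambda_R(\tilde w)-\sum_l\Lambda_{P_l}(w_l)\Bigr)\Bigr|\le C_1A.
\]
\end{proposition}

\begin{proof}
Take $\tau=\tau_0/2$ and $C_1\ge C_0$. Let $\alpha_l$ be the size of $w_l$.

\smallskip\noindent\emph{The unitary case, and the positive case with $\Im\zeta\ge\pi/8$.}
Apply Lemma~\ref{lem:merge} successively to $P=P_1\boxtimes_n\dots\boxtimes_nP_{l-1}$ and $Q=P_l$. Each step increases the size by at most
\[
\alpha_l\Bigl(1+\frac{C_0}{\varrho\eta_0}\Bigr)\le2\alpha_l.
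\]
So the size of every partial product is at most $\tau_0\eta_0$, and the lemma remains applicable. The errors add up to at most $C_0\tau/\varrho$ and $C_0\tau$, respectively.

\smallskip\noindent\emph{The positive case with $\Im\zeta<\pi/8$.}
Let $\mu=\zd{P_1}\boxtimes\dots\boxtimes\zd{P_k}$ and $G=U_R-U_\mu$. The point $w_0=\zeta+\sum_l(w_l-\zeta)$ is a $\zeta$-point of $\mu$ with $\Im w_0\le\pi/4$.

By the definition of $\Delta$, we have $|\Im G|\le\Delta$ for $|\Im w|<\pi$. Hence $|G'|\le C\Delta$ for $|\Im w|\le3\pi/4$. On the real axis, $|G'|\le2$ by Lemma~\ref{lem:real}. The three lines theorem gives
\[
|G'(w)|\le CA,\qquad|\Im G(w)|\le CA\qquad(|\Im w|\le\pi/2).
\]
The second bound follows from the first because $G$ is real on $\R$.

On the disc $|w-w_0|\le\pi/12$, formula~\eqref{eq:g} shows that $|\arg g''(w+\log\lambda)|\le|\Im w|\le\pi/3$. Using~\eqref{eq:g} again, and then~\eqref{eq:rho}, we obtain
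\[
\Re U_\mu''(w)\ge cn\int|g''(w_0+\log\lambda)|\,\mu(\dd\lambda)\ge c\varrho.
\]
Thus $|U_\mu'(w)-U_\mu'(w_0)|\ge c\varrho|w-w_0|$ on the disc. Since $\varrho\ge C_1A$, Lemma~\ref{lem:rouche} applies if $C_1$ is large. The resulting point $\tilde w$ lies in $\cS$, because $\Im U_R'(\tilde w)=\varrho>0$ and $\Im U_R'(w)$ has the sign of $\Im w$. Both estimates follow, in view of Lemma~\ref{lem:add}(b).
\end{proof}

\subsection{From the action to the distribution function}

\begin{lemma}\label{lem:unsmooth}
Let $\mu$ be admissible and $\eta(w_*)=0$. Let $w\in\cS$ satisfy $\eta(w)\le3/2$ and $|w-w_*|\le3\eta(w)$. Then
\[
\bigl|N_\mu(w_*)-\Im\bigl(U_\mu(w)+U_\mu'(w)(w_*-w)\bigr)\bigr|\le C\,\eta(w)\,\varrho(U_\mu'(w)).
\]
\end{lemma}

\begin{proof}
Write $\eta=\eta(w)$. By linearity, translation and~\eqref{eq:rho}, it suffices to show that
\[
\bigl|\Im\bigl(g(w_*)-g(w)-g'(w)(w_*-w)\bigr)\bigr|\le C\eta^2|g''(w)|,
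\]
where $\Im g(w_*)$ is understood as a normal limit. If $D(w)\ge6\eta$, then~\eqref{eq:g} gives $|g''|\le C|g''(w)|$ on the segment from $w$ to $w_*$, and Taylor's formula applies. If $\eta\le D(w)\le6\eta$, then $|g'(w)|\le C/\eta$ and $|g''(w)|\ge c/\eta^2$, while $|\Im g|\le\pi$.
\end{proof}

\subsection{Completing the proof}
Let $P_1,\dots,P_k$, $k\le m$, be admissible. Put $R=P_1\boxtimes_n\dots\boxtimes_nP_k$ and $\mu=\zd{P_1}\boxtimes\dots\boxtimes\zd{P_k}$. With the constants of Proposition~\ref{prop:block}, put
\[
K=\lceil2/\tau\rceil+1,\qquad M=2KC_1A.
\]
Fix $w_*$ with $\eta(w_*)=0$. For $0<t\le1$, let $w(t)\in\cS$ be the point at distance $t$ from $w_*$ on the normal, and let $\varrho_t=\varrho(U_\mu'(w(t)))$. Discarding countably many $w_*$, we may assume that $-\eee^{-w_*}$ is not an atom of $\mu$ and that $\chi_\mu(\eee^{w(t)})\ne0$ for all $t$. By~\eqref{eq:rho} and dominated convergence, $t\varrho_t\to0$ as $t\downarrow0$. We claim that
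\begin{equation}\label{eq:aim}
|N_R(w_*)-N_\mu(w_*)|\le CA.
\end{equation}

\smallskip\noindent\textit{Case 1: $\varrho_1\ge M$.}
Choose $t\in(0,1]$ with $t\varrho_t=M$, and write $w=w(t)$ and $\varrho=\varrho_t$. Then $w$ is a $\zeta$-point of $\mu$ for some $\zeta$. Since $\eta_0\ge t$, we have $\varrho\ell\ge M$. Lemma~\ref{lem:add}(a) provides $\zeta$-points $w_l$ of the $P_l$, of total size at most $\eta_0$.

Let each factor of size greater than $\tau\eta_0/2$ form its own block. Group the other factors greedily into blocks of total size between $\tau\eta_0/2$ and $\tau\eta_0$, with at most one smaller block left over. There are at most $K$ blocks.

Let $R_B$ be the finite free convolution of the block $B$, and let $\tilde\mu$ be the free convolution of the measures $\zd{R_B}$. By Lemma~\ref{lem:few},
\[
|N_R(w_*)-N_{\tilde\mu}(w_*)|\le6\pi K.
\]
Proposition~\ref{prop:block} gives a $\zeta$-point $\tilde w_B$ of $R_B$; for a block with one factor, we keep the point $w_l$. Put $\tilde w=\zeta+\sum_B(\tilde w_B-\zeta)$. Then
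\[
|\tilde w-w|\le\frac{KC_1A}\varrho=\frac t2.
\]
In particular, $t/2\le\eta(\tilde w)\le3t/2$. By Lemma~\ref{lem:add}(b), $\tilde w$ is a $\zeta$-point of $\tilde\mu$, and
\[
\bigl|\Im\bigl(\Lambda_{\tilde\mu}(\tilde w)-\Lambda_\mu(w)\bigr)\bigr|\le KC_1A.
\]
Now apply Lemma~\ref{lem:unsmooth} to $(\mu,w)$ and to $(\tilde\mu,\tilde w)$. Each application has an error of at most $Ct\varrho=CM$. We have
\[
U_\mu(w)+U_\mu'(w)(w_*-w)=\Lambda_\mu(w)+ng(\zeta)+ng'(\zeta)(w_*-\zeta),
\]
and the same identity holds for $(\tilde\mu,\tilde w)$. Hence $|N_{\tilde\mu}(w_*)-N_\mu(w_*)|\le CA$, and~\eqref{eq:aim} follows.

\smallskip\noindent\textit{Case 2: $\varrho_1<M$.}
In the unitary case, \eqref{eq:rho} gives $\varrho_1\ge cn$. So $n\le CM$, and~\eqref{eq:aim} follows from $\delta\le\pi n$.

In the positive case, put $x=\Re w_*$. For real $a$, we have
\[
g''(a)\le|g''(a+(\pi-1)\ii)|,\qquad|g'''(a)|\le g''(a),\qquad|\mathbf 1_{\{a>0\}}-g'(a)|\le2g''(a).
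\]
The first two bounds and~\eqref{eq:rho} give $U_\mu''\le CM$ on $[x-1,x+1]$. By the second bound and Lemma~\ref{lem:real},
\[
U_R''(x)\le C\bigl(U_R'(x+1)-U_R'(x-1)\bigr)\le C(M+4).
\]
The third bound gives $|N_\nu(w_*)/\pi-U_\nu'(x)|\le2U_\nu''(x)$ for $\nu=\mu$ and for $\nu=\zd R$. One more application of Lemma~\ref{lem:real} yields~\eqref{eq:aim}.

\smallskip
Taking the supremum in~\eqref{eq:aim} over $w_*$ and over the polynomials, we obtain
\[
\Delta\le C\bigl(1+\Delta^{2/3}\bigr).
\]
Since $\Delta\le\pi n<\infty$, it follows that $\Delta$ is bounded by an absolute constant. The proof of Theorem~\ref{theo:main} is complete.\qed

\begin{thebibliography}{99}

\bibitem{af} O.~Arizmendi and K.~Fujie, \emph{An analytic approach to the finite $R$-transform}, arXiv:2605.02093.

\bibitem{afpu} O.~Arizmendi, K.~Fujie, D.~Perales, and Y.~Ueda, \emph{$S$-transform in finite free probability}, Adv. Math. \textbf{489} (2026), 110803.

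\bibitem{agp} O.~Arizmendi, J.~Garza-Vargas, and D.~Perales, \emph{Finite free cumulants: multiplicative convolutions, genus expansion and infinitesimal distributions}, Trans. Amer. Math. Soc. \textbf{376} (2023), 4383--4420.

\bibitem{ap} O.~Arizmendi and D.~Perales, \emph{Cumulants for finite free convolution}, J. Combin. Theory Ser. A \textbf{155} (2018), 244--266.

\bibitem{ap_be} O.~Arizmendi and D.~Perales, \emph{A Berry--Esseen type theorem for finite free convolution}, XIII Symposium on Probability and Stochastic Processes, Birkh\"auser, 2020.

\bibitem{bb} S.~T. Belinschi and H.~Bercovici, \emph{A new approach to subordination results in free probability}, J. Anal. Math. \textbf{101} (2007), 357--365.

\bibitem{bp} H.~Bercovici and V.~Pata, \emph{Stable laws and domains of attraction in free probability theory}, Ann. of Math. \textbf{149} (1999), 1023--1060.

\bibitem{bv} H.~Bercovici and D.~Voiculescu, \emph{Free convolution of measures with unbounded support}, Indiana Univ. Math. J. \textbf{42} (1993), 733--773.

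\bibitem{biane} P.~Biane, \emph{Processes with free increments}, Math. Z. \textbf{227} (1998), 143--174.

\bibitem{cj} A.~Campbell and J.~Jalowy, \emph{P\'olya--Schur problems and free probability}, arXiv:2605.31356.

\bibitem{cg} G.~P. Chistyakov and F.~G\"otze, \emph{Limit theorems in free probability theory. I}, Ann. Probab. \textbf{36} (2008), 54--90.

\bibitem{darroch} J.~N. Darroch, \emph{On the distribution of the number of successes in independent trials}, Ann. Math. Statist. \textbf{35} (1964), 1317--1321.

\bibitem{fujie} K.~Fujie, \emph{Regularity and convergence properties of finite free convolutions}, arXiv:2505.15575.

\bibitem{fujie_ueda} K.~Fujie and Y.~Ueda, \emph{Law of large numbers for roots of finite free multiplicative convolution of polynomials}, SIGMA \textbf{19} (2023), 004.

\bibitem{gurvits} L.~Gurvits, \emph{Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all}, Electron. J. Combin. \textbf{15} (2008), R66.

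\bibitem{hoeffding} W.~Hoeffding, \emph{On the distribution of the number of successes in independent trials}, Ann. Math. Statist. \textbf{27} (1956), 713--721.

\bibitem{jkm} J.~Jalowy, Z.~Kabluchko, and A.~Marynych, \emph{Zeros and exponential profiles of polynomials I: Limit distributions, finite free convolutions and repeated differentiation}, arXiv:2504.11593.

\bibitem{kabluchko} Z.~Kabluchko, \emph{Zero distribution of multiplicative Hermite and Laguerre polynomials}, arXiv:2511.01456.

\bibitem{ksy} D.~Kunisky, D.~A. Spielman, and X.~Yu, \emph{Inequalities for rank-two permanents and finite free convolutions}, arXiv:2608.28520.

\bibitem{marcus} A.~W. Marcus, \emph{Polynomial convolutions and (finite) free probability}, arXiv:2108.07054.

\bibitem{mss} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, \emph{Finite free convolutions of polynomials}, Probab. Theory Related Fields \textbf{182} (2022), 807--848.

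\bibitem{mirabelli} B.~Mirabelli, \emph{Hermitian, non-Hermitian and multivariate finite free probability}, Ph.D. thesis, Princeton University, 2021.

\bibitem{rahman} Q.~I. Rahman and G.~Schmeisser, \emph{Analytic theory of polynomials}, Oxford University Press, 2002.

\bibitem{riener} C.~Riener, \emph{On the degree and half-degree principle for symmetric polynomials}, J. Pure Appl. Algebra \textbf{216} (2012), 850--856.

\bibitem{roos} B.~Roos, \emph{On Bobkov's approximate de Finetti representation via approximation of permanents of complex rectangular matrices}, Proc. Amer. Math. Soc. \textbf{143} (2015), 1785--1796.

\bibitem{samuels} S.~M. Samuels, \emph{On the number of successes in independent trials}, Ann. Math. Statist. \textbf{36} (1965), 1272--1278.

\bibitem{yu} X.~Yu, \emph{Generalization of an inequality for finite free additive convolution}, arXiv:2612.39513.

\end{thebibliography}

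\end{document}
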